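# Proportional volume sampling and the birthday problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional volume sampling (PVS) turns an approximate design for a linear model with $p$ coefficients into a random design with $k$ points. Poinas and Bardenet bounded the expected A- and D-optimality criteria of this design, for general design spaces and priors. In this paper, we give a short and elementary proof of their bounds. We show that, in a suitable basis, the expected principal minors of the information matrix of an i.i.d. design are probabilities of no collision in a birthday problem. Each bound then follows from one conditioning. The proof also gives more: the A-optimality factor $k/(k-p+1)$, known in the non-Bayesian case, holds for every prior and in the Loewner order.

*Keywords:* Bayesian optimal design; volume sampling; birthday problem.

## 1 Introduction

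Planning a regression experiment means placing $k$ points in a design space $\Omega$ so that $p$ unknown coefficients can be estimated accurately. The problem is hard, but it becomes convex if the $k$ points are replaced by a measure of total mass $k$. One must then round that measure back to $k$ points. Proportional volume sampling (Nikolov, Singh, and Tantipongpipat, 2019) does this at random, by weighting the law of an i.i.d. design by the determinant of its information matrix.

The main theoretical result of Poinas and Bardenet (2020, Propositions 3.3 and 3.5) bounds the loss incurred by this rounding, for both D- and A-optimality. It applies to every $k\geq p$, to general design spaces, and to any prior precision matrix. The prior is what complicates the proof: it turns a single determinant into a weighted sum of minors of all sizes, which has to be computed and then estimated.

In this paper, we replace these sums by probabilities of simple events. After reviewing the existing proofs in Section 2, we state in Section 3 one identity for expected minors, and deduce both guarantees from it. The D-optimality bound is recovered exactly, including its prior-dependent correction, and the A-optimality bound is improved. The complete argument consists of a change of basis in Section 3.1 and the short Appendices A and B. From linear algebra it needs only the spectral theorem, the linearity of a determinant in each row, and the cofactor formula for the inverse. Appendices C and D contain by-products on which the main proof does not depend.

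## 2 Background and related work

We first fix notation, and then describe how the known guarantees are proved.

### 2.1 Optimal design for linear models

Let $\phi=(\phi_1,\dots,\phi_p)$ be a row vector of regression functions on $\Omega$. Let $\Lambda$ be a positive semi-definite $p\times p$ matrix, the prior precision, so that $\Lambda=0$ is the non-Bayesian case. The information matrix of a design $x=(x_1,\dots,x_n)$ and the Gramian of a measure $\nu$ are
$$
M(x):=\Lambda+\sum_{i=1}^n\phi(x_i)^T\phi(x_i),\qquad G:=\int_\Omega\phi^T\phi\,\mathrm d\nu .
$$
An A-optimal design minimizes $\operatorname{Tr}(M(x)^{-1})$ over $x\in\Omega^k$, and a D-optimal design minimizes $\det M(x)^{-1}$. Points may be repeated. An *approximate* optimal design minimizes the same function of $G+\Lambda$ over measures of mass $k$. Its value is a lower bound for the original problem, so it is enough to compare a rounded design with $G+\Lambda$.

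We write $[p]=\{1,\dots,p\}$, $\preceq$ for the Loewner order, $B_{I,J}$ for the submatrix of $B$ with rows in $I$ and columns in $J$, and $\operatorname{adj}B$ for the adjugate. An empty determinant equals $1$.

### 2.2 The case of discrete design spaces

When $\Omega$ is finite and $\Lambda=0$, rounding costs a factor of at most $k/(k-p+1)$ for A-optimality and $k^p(k-p)!/k!$ for D-optimality (Nikolov et al., 2019; Singh and Xie, 2020). The simplest joint treatment we know is that of Lau, Wang, and Zhou (2024). They read both constants off an expected characteristic polynomial, whose closed form they quote from Marcus, Spielman, and Srivastava (2022). They do not treat priors.

With a prior, and for designs without repetition, Tantipongpipat (2020) and Dereziński, Liang, and Mahoney (2020a) obtain guarantees for large enough $k$ by combining determinantal identities with concentration inequalities. More recently, Rhee (2026) studied fixed-size sampling of distinct rows, with the different aim of calibrating a ridge penalty. The proof of Theorem 2.1 there diagonalizes the Gramian and the penalty together, and bounds a ratio of two sums over subsets by writing it as a weighted average. That step is the counterpart, for sampling without replacement, of our inequality (B.4).

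### 2.3 The case of general design spaces

Formulas for the expected determinant of a sample covariance matrix are classical (van der Vaart, 1965). For $\Lambda=0$, Dereziński, Warmuth, and Hsu (2019) develop expectation formulas for determinants and adjugates, and obtain the factor $k/(k-p+1)$ for an arbitrary reference measure.

For general $\Lambda$, the only proof we know is that of Poinas and Bardenet (2020, Appendices A, C and E). They define PVS as the point process with Janossy densities
$$
j_n(x)=e^{-\nu(\Omega)}\,\frac{\det M(x)}{\det(G+\Lambda)},\qquad x\in\Omega^n, \tag{2.1}
$$
with respect to $\nu^{\otimes n}$, and condition it on having $k$ points. After diagonalizing $\Lambda$, they expand $\det M(x)$ into principal minors, expand each minor by the Cauchy–Binet formula, and integrate each term by the integral Cauchy–Binet formula. This leaves sums with factorial weights in the numerator and the denominator, which they estimate separately.

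We need none of these three expansions. From the earlier work we keep the standard observation that the weight $\det M$ turns $M^{-1}$ into $\operatorname{adj}M$. We also use the eigenvalues of $G(G+\Lambda)^{-1}$, which Poinas and Bardenet introduce for their sampler. Our one expansion, along rows, is the opening step of a textbook proof of the Cauchy–Binet formula. The principle that determinants behave linearly in independent rank-one summands is central to Marcus, Spielman, and Srivastava (2015), and to the determinant preserving matrices of Dereziński, Liang, and Mahoney (2020b). What we have not found elsewhere is the birthday identity below, and the improved Bayesian bounds that follow from it.

## 3 Proportional volume sampling as a birthday problem

### 3.1 Definition

Let $\Omega$ be any measurable space, $\nu$ a measure on $\Omega$ with integer mass $k\geq1$, and $\phi_1,\dots,\phi_p\in L^2(\nu)$. We assume that $G+\Lambda$ is invertible.

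**Definition 3.1.** Let $Y=(Y_1,\dots,Y_k)$ be i.i.d. with law $\nu/k$. A *PVS design of size $k$* is a random $X\in\Omega^k$ whose density with respect to the law of $Y$ is
$$
x\mapsto \frac{\det M(x)}{\mathbb E[\det M(Y)]}. \tag{3.1}
$$

We make two comments. First, this is the process (2.1) conditioned on having $k$ points. Our proofs show that the denominator in (3.1) is finite and positive in all the cases we consider. The matrix $M(X)$ is then almost surely invertible.

Second, we are free to change the basis of regression functions. Let $U$ be an orthogonal matrix that diagonalizes $(G+\Lambda)^{-1/2}G(G+\Lambda)^{-1/2}$, and let $Q=(G+\Lambda)^{-1/2}U$. Replacing $\phi$ by $\phi Q$ and $\Lambda$ by $Q^T\Lambda Q$ changes $G$ into $Q^TGQ$ and $M(x)$ into $Q^TM(x)Q$, so it leaves (3.1) unchanged. In the new basis,
$$
G=\operatorname{diag}(\lambda_1,\dots,\lambda_p),\qquad \Lambda=\operatorname{diag}(1-\lambda_1,\dots,1-\lambda_p),\qquad \lambda_j\in[0,1]. \tag{3.2}
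$$

### 3.2 PVS and optimal designs

Invite $p$ guests to a party, in a world where the year has $k$ days. Guest $j$ comes with probability $\lambda_j$ and has a uniformly distributed birthday. Formally, let $F_1,\dots,F_p$ be independent, with
$$
\mathbb P(F_j=0)=1-\lambda_j,\qquad \mathbb P(F_j=i)=\lambda_j/k\quad(1\leq i\leq k),
$$
where the value $0$ means that the guest is absent. A *collision* is a repeated nonzero value. For $I\subset[p]$, let $C_I$ be the event that $(F_j)_{j\in I}$ has no collision.

**Proposition 3.2.** *Assume (3.2). For all $I,J\subset[p]$ of the same cardinality,*
$$
\mathbb E\big[\det M(Y)_{I,J}\big]=\mathbf 1_{I=J}\,\mathbb P(C_I).
$$

*Proof.* See Appendix A. Each row of $M(Y)$ picks either the prior or one of the $k$ design points, and the determinant vanishes when two rows pick the same point. ∎

We now state the main result.

**Proposition 3.3.** *Let $X$ be a PVS design of size $k\geq p$. Then*
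$$
\mathbb E\big[\det M(X)^{-1}\big]\leq\frac{k^p(k-p)!}{k!}\cdot\frac{\det(G+\Lambda)^{-1}}{1+\frac{p-1}{k-p+1}\big[1-\det\big(G(G+\Lambda)^{-1}\big)\big]} \tag{3.3}
$$
*and*
$$
\mathbb E\big[M(X)^{-1}\big]\preceq\frac{k}{k-p+1}\,(G+\Lambda)^{-1}. \tag{3.4}
$$
*When $\Lambda=0$, equality holds in (3.3) if and only if $M(Y)$ is almost surely invertible, and it then holds in (3.4) too.*

*Proof.* See Appendix B. For (3.3), we condition on whether all the guests come. For (3.4), we note that any one guest has at most $p-1$ birthdays to avoid. ∎

Inequality (3.3) is the bound in Proposition 3.3 of Poinas and Bardenet (2020). Their Proposition 3.5 states that $\mathbb E[\operatorname{Tr}(M(X)^{-1})]\leq c\operatorname{Tr}((G+\Lambda)^{-1})$, with
$$
c=\frac{k^{p+1-m_0}(k-p)!}{(k+1-m_0)!}=\prod_{s=m_0-1}^{p-1}\frac{k}{k-s},\qquad m_0=\max(\dim\operatorname{Ker}\Lambda,1).
$$
All the factors in this product are at least $1$, and the last one is $k/(k-p+1)$. Their bound thus follows by taking the trace in (3.4).

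The gain can be large. If $\nu$ is an approximate A-optimal design, Jensen's inequality and (3.4) show that the A-efficiency of $X$, that is, the optimal A-criterion divided by that of $X$, has mean at least $(k-p+1)/k$. For $k=p=10$ and $\Lambda$ invertible, the guarantee rises from $10!/10^{10}\approx0.00036$ to $0.1$. Poinas and Bardenet (2020, Section 3.4) suspected from their simulations that an improvement was possible.

The condition in the equality case is absent from their statement, but it cannot be dropped. Take $k=p=2$, $\Lambda=0$, the counting measure on $\Omega=\{1,2\}$, and $\phi_j=\mathbf 1_{\{j\}}$. Then $M(X)$ is almost surely the identity, and the two sides of (3.3) are $1$ and $2$.

Finally, a strong prior keeps most guests at home. The expected attendance is the *effective dimension* $d:=\sum_j\lambda_j=\operatorname{Tr}(G(G+\Lambda)^{-1})$, and it can take the place of $p$.

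**Proposition 3.4.** *Let $X$ be a PVS design of size $k>d$, where $k<p$ is allowed. Then*
$$
\mathbb E\big[\det M(X)^{-1}\big]\leq\Big(\frac{k}{k-d}\Big)^{d}\det(G+\Lambda)^{-1},\qquad
\mathbb E\big[M(X)^{-1}\big]\preceq\frac{k}{k-d}\,(G+\Lambda)^{-1}.
$$

*Proof.* See Appendix C. Conditioning on the absence of a collision can only make a guest less likely to have come. ∎

For comparison, Dereziński et al. (2020a) obtain the A-optimality factor $1+8d/k+8\sqrt{\log(k/d)/k}$ for $k\geq4d$. Their designs have no repeated points, so Proposition 3.4 does not contain their result.

### 3.3 Random size and simulation

The row expansion also accounts for the properties of the unconditioned process (2.1). In this subsection $\Omega$ is Polish, $\nu$ has any finite mass, and $G$ is invertible.

In the basis (3.2), the functions $\psi_j:=\phi_j/\sqrt{\lambda_j}$ are orthonormal in $L^2(\nu)$. Draw $S\subset[p]$ with probability
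$$
\pi(S):=\prod_{j\in S}\lambda_j\prod_{j\notin S}(1-\lambda_j).
$$
Given $S$, draw $Z\in\Omega^{|S|}$ with density $(\det\psi_S(z))^2/|S|!$ with respect to $\nu^{\otimes|S|}$, where $\psi_S(z):=(\psi_j(z_i))_{i\leq|S|,\,j\in S}$. This is the standard construction of the determinantal point process with kernel $\sum_j\lambda_j\psi_j(x)\psi_j(y)$ (Hough, Krishnapur, Peres, and Virág, 2006).

**Proposition 3.5.** *The functions (2.1) are the Janossy densities of a point process $\widetilde X$, which satisfies*
$$
\mathbb E\big[\det M(\widetilde X)^{-1}\big]\leq\det(G+\Lambda)^{-1},\qquad \mathbb E\big[M(\widetilde X)^{-1}\big]\preceq(G+\Lambda)^{-1},
$$
*with equalities when $\Lambda$ is invertible. Moreover, $\widetilde X$ has the law of the superposition of $Z$ and an independent Poisson process with intensity $\nu$.*

*Proof.* See Appendix D. We group the terms of the row expansion by the set of rows that pick a design point. ∎

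These are Propositions 3.2 and 3.8 of Poinas and Bardenet (2020), and the second is the basis of their samplers. They state the equalities for every $\Lambda$. Appendix D shows that the determinant inequality is strict when $\Lambda$ is singular, so we use the inequality form of Dereziński et al. (2020a).

## 4 Conclusion

Once the Gramian and the prior are diagonalized together, the guarantees of PVS become statements about birthdays. The D-optimality factor comes from the probability that no collision occurs. The A-optimality factor comes from the conditional probability that one more guest creates none. Bounding this conditional probability directly, instead of bounding its numerator and denominator separately, both shortens the proof and removes the gap between the Bayesian and non-Bayesian constants. The argument uses the independence of the points of $Y$, and does not cover designs in which repetitions are forbidden.

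## Appendix A. Proof of Proposition 3.2

Write $M(Y)=R_0+R_1+\dots+R_k$, with $R_0=\Lambda$ and $R_i=\phi(Y_i)^T\phi(Y_i)$ for $i\geq1$. These matrices are independent and integrable, and (3.2) says that
$$
\mathbb E[R_i(j,l)]=\mathbf 1_{j=l}\,\mathbb P(F_j=i),\qquad 0\leq i\leq k. \tag{A.1}
$$
Since a determinant is linear in each row,
$$
\det M(Y)_{I,J}=\sum_{f:I\to\{0,\dots,k\}}\det\big(R_{f(j)}(j,l)\big)_{j\in I,\,l\in J}. \tag{A.2}
$$

If $f$ has a collision, two rows of the corresponding matrix come from the same $R_i$ with $i\geq1$. They are proportional, so the term is zero.

If $f$ has no collision, the rows are independent. Each monomial of a determinant takes one entry from each row, so the term is integrable and its expectation is the determinant of the expected matrix. By (A.1), this matrix has a zero row when $I\neq J$. When $I=J$, it is diagonal with determinant $\prod_{j\in I}\mathbb P(F_j=f(j))$. The sum of these products over all $f$ without a collision is $\mathbb P(C_I)$. ∎

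## Appendix B. Proof of Proposition 3.3

The change of basis of Section 3.1 multiplies both sides of (3.3) by $(\det Q)^{-2}$, and applies $B\mapsto Q^{-1}BQ^{-T}$ to both sides of (3.4). We may therefore assume (3.2). Write $C=C_{[p]}$ and $C_{-j}=C_{[p]\setminus\{j\}}$. Since $k\geq p$, we have $\mathbb P(C)>0$.

Proposition 3.2 gives $\mathbb E[\det M(Y)]=\mathbb P(C)$ and $\mathbb E[\operatorname{adj}M(Y)]=\operatorname{diag}(\mathbb P(C_{-j}))_{j\in[p]}$. Hence, by (3.1),
$$
\mathbb E\big[\det M(X)^{-1}\big]=\frac{\mathbb P(\det M(Y)>0)}{\mathbb P(C)}\leq\frac1{\mathbb P(C)}, \tag{B.1}
$$
$$
\mathbb E\big[M(X)^{-1}\big]=\frac{\mathbb E\big[\mathbf 1_{\det M(Y)>0}\operatorname{adj}M(Y)\big]}{\mathbb P(C)}\preceq\operatorname{diag}\Big(\frac{\mathbb P(C_{-j})}{\mathbb P(C)}\Big)_{j\in[p]}. \tag{B.2}
$$
The last step holds because the adjugate of a positive semi-definite matrix is positive semi-definite.

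*D-optimality.* The probability that $s$ guests have distinct birthdays is $w_s=k!/((k-s)!\,k^s)$, which is nonincreasing in $s$. All $p$ guests come with probability $q=\prod_j\lambda_j=\det(G(G+\Lambda)^{-1})$, and otherwise at most $p-1$ come. Thus
$$
\mathbb P(C)\geq q\,w_p+(1-q)\,w_{p-1}=w_p\Big(1+\frac{p-1}{k-p+1}(1-q)\Big). \tag{B.3}
$$
With (B.1), this is (3.3).

*A-optimality.* The guests other than $j$ occupy at most $p-1$ days. Independently of them, $F_j$ equals any given day with probability at most $1/k$. Thus
$$
\frac{\mathbb P(C)}{\mathbb P(C_{-j})}=\mathbb P(C\mid C_{-j})\geq1-\frac{p-1}{k}. \tag{B.4}
$$
With (B.2), this is (3.4).

*Equality.* If $\Lambda=0$, all the guests come, so (B.3) and (B.4) are equalities. Inequality (B.1) is an equality exactly when $M(Y)$ is almost surely invertible, and then so is (B.2). ∎

## Appendix C. Proof of Proposition 3.4

Assume (3.2), and let $I\subset[p]$. For $l\in I$,
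$$
\mathbb P(C_I,\,F_l=0)=(1-\lambda_l)\,\mathbb P(C_{I\setminus\{l\}})\geq(1-\lambda_l)\,\mathbb P(C_I),
$$
so that $\mathbb P(C_I,\,F_l\neq0)\leq\lambda_l\,\mathbb P(C_I)$. On $C_I$, the guests of $I$ who come occupy one day each. For $j\notin I$, we therefore get
$$
\mathbb P(C_{I\cup\{j\}})=\mathbb P(C_I)-\frac{\lambda_j}{k}\sum_{l\in I}\mathbb P(C_I,\,F_l\neq0)\geq\Big(1-\frac{\lambda_jd}{k}\Big)\mathbb P(C_I). \tag{C.1}
$$
Bernoulli's inequality gives $1-\lambda_jd/k\geq(1-d/k)^{\lambda_j}$. Adding the guests one at a time, we obtain $\mathbb P(C)\geq(1-d/k)^d>0$. This positivity is all that (B.1) and (B.2) require, and (B.1) yields the first bound. Taking $I=[p]\setminus\{j\}$ in (C.1) gives $\mathbb P(C)\geq(1-d/k)\,\mathbb P(C_{-j})$, and (B.2) yields the second. ∎

## Appendix D. Proof of Proposition 3.5

Assume (3.2) and let $m=\nu(\Omega)$. A Poisson process $\Pi$ with intensity $\nu$ consists of $N$ i.i.d. points with law $\nu/m$, where $N$ is Poisson with mean $m$. Its Janossy densities all equal $e^{-m}$.

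Given $N$, the computation of Appendix A applies with $N$ points, and with $\lambda_j/m$ in place of $\lambda_j/k$. There are $N(N-1)\cdots(N-|S|+1)$ maps $f$ without a collision whose support $\{j:f(j)\neq0\}$ is a given set $S$. Hence
$$
\mathbb E\big[\det M(\Pi)_{I,J}\mid N\big]=\mathbf 1_{I=J}\sum_{S\subset I}\frac{N(N-1)\cdots(N-|S|+1)}{m^{|S|}}\prod_{j\in S}\lambda_j\prod_{j\in I\setminus S}(1-\lambda_j).
$$
Each fraction has mean $1$, so $\mathbb E[\det M(\Pi)]=1$ and $\mathbb E[\operatorname{adj}M(\Pi)]$ is the identity. The off-diagonal entries of the adjugate are integrable because they are bounded by its trace.

Weighting the law of $\Pi$ by $\det M(\Pi)$ thus defines a point process $\widetilde X$ with Janossy densities (2.1). As in (B.1) and (B.2),
$$
\mathbb E\big[\det M(\widetilde X)^{-1}\big]=\mathbb P(\det M(\Pi)>0),\qquad
\mathbb E\big[M(\widetilde X)^{-1}\big]=\mathbb E\big[\mathbf 1_{\det M(\Pi)>0}\operatorname{adj}M(\Pi)\big].
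$$
This gives both inequalities, with equality when $\Lambda$ is invertible. When $\Lambda$ is singular the first is strict, since $\Pi$ is empty with positive probability.

For the superposition, apply (A.2) to a fixed $x\in\Omega^n$, with $I=J=[p]$. A map $f$ with support $S$ and no collision contributes
$$
\prod_{j\notin S}(1-\lambda_j)\cdot\prod_{j\in S}\phi_j(x_{f(j)})\cdot\det\big(\phi_l(x_{f(j)})\big)_{j,l\in S}.
$$
Fix $T\subset[n]$ with $|T|=|S|$, and write $x_T=(x_i)_{i\in T}$. By the Leibniz formula, the sum of these terms over all bijections $f:S\to T$ is $\pi(S)(\det\psi_S(x_T))^2$. Consequently,
$$
j_n(x)=\sum_{T\subset[n]}e^{-m}\sum_{S:\,|S|=|T|}\pi(S)\,\big(\det\psi_S(x_T)\big)^2.
$$
The inner sum is the Janossy density of $Z$ at $x_T$, and $e^{-m}$ is that of $\Pi$ at the remaining points. Summing their product over $T$ gives the Janossy density of the independent superposition of $Z$ and $\Pi$, with points counted with multiplicity. ∎

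## References

M. Dereziński, M. K. Warmuth, and D. Hsu. Unbiased estimators for random design regression. arXiv:1907.03411, 2019.

M. Dereziński, F. Liang, and M. W. Mahoney. Bayesian experimental design using regularized determinantal point processes. In *Proceedings of AISTATS*, PMLR 108, pages 3197–3207, 2020a.

M. Dereziński, F. Liang, and M. W. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. In *Advances in Neural Information Processing Systems 33*, 2020b.

J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. Determinantal processes and independence. *Probability Surveys*, 3:206–229, 2006.

L. C. Lau, R. Wang, and H. Zhou. Experimental design using interlacing polynomials. arXiv:2410.11390, 2024.

A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182(1):327–350, 2015.

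A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families III: Sharper restricted invertibility estimates. *Israel Journal of Mathematics*, 247(2):519–546, 2022.

A. Nikolov, M. Singh, and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. In *Proceedings of SODA*, pages 1369–1386, 2019.

A. Poinas and R. Bardenet. On proportional volume sampling for experimental design in general spaces. arXiv:2011.04562, 2020. All statement numbers and comparisons refer to this preprint.

K. Rhee. Exact calibration and sharp risk geometry for volume-sampled ridge regression. arXiv:2610.07721, 2026.

M. Singh and W. Xie. Approximation algorithms for D-optimal design. *Mathematics of Operations Research*, 45(4):1512–1534, 2020.

U. Tantipongpipat. λ-regularized A-optimal design and its approximation by λ-regularized proportional volume sampling. arXiv:2006.11182, 2020.

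H. R. van der Vaart. A note on Wilks' internal scatter. *Annals of Mathematical Statistics*, 36(4):1308–1312, 1965.
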